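\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\C}{{\cal C}}
\newcommand{\inv}{\mathop{\rm inv}\nolimits}

\title{\bf ON ROBUSTLY DIFFERENT AND TOURNAMENT--DIFFERENT PERMUTATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two conjectures of Cohen, Fachini and K\"orner. The first says that the robust permutation capacity of the infinite path is $1/2$. It concerns families of permutations of $[n]$ any two of which exchange the positions of two consecutive integers. We prove the bound $2^{n/2}$, which is attained for even $n$, under either of two additional hypotheses: the exchange can always be chosen so that the smaller integers occupy the same set of positions in both permutations, or no position takes four consecutive values in the family. With no additional hypothesis, we lower the upper bound on the capacity from $\log_2(\pi/2)>0.651$ to $0.627$. The full conjecture remains open.

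The second conjecture says that lexicographic powers of the cyclic triangle admit the fewest pairwise tournament--different permutations. We disprove it by a superexponential factor. These powers admit $n^{(\log_3 2+o(1))n}$ permutations, whereas the minimum over self--converse tournaments is $n^{n/2}2^{O(n)}$.
\end{abstract}

\section{A puzzle}

Write down some permutations of $1,2,\dots,n$ in the rows of a table. We want every two rows to contain the pattern
$$\begin{matrix} a & a+1\\ a+1 & a\end{matrix}$$
in some pair of columns, not necessarily neighbouring, for some $a$. How many rows can the table have?

Starting from the identity and performing any subset of the transpositions $(1,2),(3,4),\dots$ gives $2^{\lfloor n/2\rfloor}$ rows. This construction ignores half of the pairs of consecutive integers. Nevertheless, Cohen, Fachini and K\"orner \cite{CFK} conjectured that its exponential growth rate is optimal.

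We shall attach a vector to each permutation in such a way that the pattern above makes two vectors orthogonal, provided that the remaining columns do not interfere in one specific way. These vectors give exactly the bound $2^{n/2}$. A modification of them tolerates the interference and gives a weaker bound for all tables.

\section{Introduction for the information theorist}

A code for a compound channel has to work for every channel in a given family. Gargano, K\"orner and Vaccaro \cite{GKV} determined the Sperner capacity of a finite family of finite digraphs: once the type of the codewords is fixed, the family is as good as its worst member.

Permutation codes for infinite graphs were introduced by K\"orner and Malvenuto \cite{KM}, and their directed version in \cite{CFK}. The tables of our puzzle are precisely the permutation codes that work for all orientations of the infinite path at once. Brightwell et al.\ \cite{B} proved that their rate is at most $\log(\pi/2)$, and that this is less than the capacity of any single orientation. Their bound comes from counting alternating permutations. To our knowledge it has not been improved since. All logarithms are binary.

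If any two integers may be exchanged, consecutive or not, we get K\"orner's reversing families. Lindzey \cite{Li} recently bounded their size by $2^{n-1}$, using Lov\'asz's method \cite{Lo} and the sum of the hook characters of the symmetric group. We also use Lov\'asz's method, and our vectors may be regarded as elements of an exterior algebra, where the hook characters live. They depend on the order of the integers, however, which is what lets them exploit the path. The sign rule is the familiar one of Jordan and Wigner \cite{JW}, which also underlies Huang's signing of the hypercube \cite{Hu}.

The last question in \cite{CFK} is which orientation of the complete graph has the smallest permutation codes. We refute the proposed answer in Section \ref{sec:tour}. The tools there are known: the rank bound for Sperner capacity \cite{Ca,Bl}, and the fooling--set matrices of Friesen, Hamed, Lee and Theis \cite{FHLT}.

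\section{Robustly different permutations}

We think of $\pi(k)$ as the {\em value} that the permutation $\pi$ of $[n]$ puts in {\em position} $k$.

\begin{defi}
A {\em reversal} of the permutations $\pi$ and $\rho$ is a triple $(i,j,a)$ with
$$\pi(i)=\rho(j)=a,\qquad \pi(j)=\rho(i)=a+1.$$
A position $k$ {\em crosses} this reversal if one of $\pi(k),\rho(k)$ is smaller than $a$ and the other is larger than $a+1$. A family of permutations is {\em robust} if every two distinct members have a reversal.
\end{defi}

Following \cite{CFK}, we write $L$ for the infinite path on the positive integers and $NN(L,n)$ for the largest size of a robust family of permutations of $[n]$. The {\em robust permutation capacity} of $L$ is
$$RR(L)=\lim_{n\to\infty}\frac1n\log NN(L,n),$$
and the conjecture is that $RR(L)=1/2$. Our first result gives this value for two classes of families, even if $o(n)$ positions are exempted from the hypothesis.

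\begin{thm}\label{thm:exact}
Let $\C$ be a robust family of permutations of $[n]$ and let $W\subseteq[n]$. Suppose that at least one of the following holds.
\begin{itemize}
\item[(a)] Every two distinct members of $\C$ have a reversal that is crossed by no position outside $W$.
\item[(b)] For no position $k\notin W$ does the set $\{\pi(k):\pi\in\C\}$ contain four consecutive integers.
\end{itemize}
Then $|\C|\le 2^{(n+|W|)/2}$. In particular, for even $n$ and $W=\emptyset$, the largest family of either kind has exactly $2^{n/2}$ members.
\end{thm}

Condition (a) with $W=\emptyset$ has a simple meaning. Associate with $\pi$ the maximal chain formed by the sets $\pi^{-1}(\{1,\dots,b\})$, $0\le b\le n$. An uncrossed reversal at $a$ says that two chains agree at levels $a-1$ and $a+1$ and differ at level $a$. Thus, for even $n$, the largest number of maximal chains of the Boolean lattice any two of which enclose a four--element diamond is exactly $2^{n/2}$.

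The constructions in \cite{CFK} use only products of disjoint adjacent transpositions, and any robust family of such products satisfies both (a) and (b). For these special permutations the problem is one about a binary channel with memory, of the kind treated in \cite{CCB}. Neither condition of Theorem \ref{thm:exact} restricts us to permutations close to the identity.

Our second result needs no hypothesis.

\begin{thm}\label{thm:general}
We have $NN(L,n)=O(1.544^n)$, and so
$$\frac12\le RR(L)<0.627.$$
\end{thm}

\section{Orthogonal vectors}

Throughout we put
$$\tau=\sqrt2-1,\qquad\hbox{so that}\qquad 1-2\tau-\tau^2=0\quad\hbox{and}\quad 1+\tau=\sqrt2 .$$
Let $E$ be a Euclidean space. A {\em labelled permutation} $(\pi,g)$ is a permutation $\pi$ of $[n]$ together with a vector $g_k\in E$ for each position $k$. Its {\em weight} is
$$w(\pi,g)=\prod_{k=1}^n\frac1{1+\|g_k\|^2}.$$
We call $(\pi,g)$ and $(\rho,h)$ {\em separated} if $\pi$ and $\rho$ have a reversal $(i,j,a)$ such that
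\begin{equation}\label{eq:sep}
\langle g_i,h_i\rangle=\langle g_j,h_j\rangle=\tau,\qquad
\langle g_k,h_k\rangle=0\ \hbox{ for every $k$ crossing it.}
\end{equation}

\begin{lem}\label{lem:key}
The weights of pairwise separated labelled permutations sum to at most $1$.
\end{lem}

\proof
Consider the orthogonal direct sum
$$H=\bigoplus_{S\subseteq[n]}E^{\otimes S},$$
where $E^{\otimes\emptyset}=\mathbb R$. For a set $S$ of positions, let $\inv_\pi(S)$ be the number of pairs $k<l$ in $S$ with $\pi(k)>\pi(l)$. Define $V(\pi,g)\in H$ by letting its component at $S$ be
$$(-1)^{\inv_\pi(S)+\sum_{k\in S}\pi(k)}\ \bigotimes_{k\in S}g_k .$$
Its component at $\emptyset$ is $1$, and
$$\|V(\pi,g)\|^2=\sum_S\prod_{k\in S}\|g_k\|^2=\frac1{w(\pi,g)} .$$

We claim that separated labelled permutations have orthogonal vectors. Let $d(S)$ be the number of pairs of positions in $S$ whose values are ordered differently by $\pi$ and by $\rho$. Since $d(S)\equiv\inv_\pi(S)+\inv_\rho(S) \pmod 2$, we have $\langle V(\pi,g),V(\rho,h)\rangle=\sum_S F(S)$, where
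$$F(S)=(-1)^{d(S)}\prod_{k\in S}(-1)^{\pi(k)+\rho(k)}\langle g_k,h_k\rangle .$$
Take a reversal $(i,j,a)$ satisfying (\ref{eq:sep}). It suffices to show that, for every $S\subseteq[n]\setminus\{i,j\}$,
\begin{equation}\label{eq:four}
F(S)+F(S\cup\{i\})+F(S\cup\{j\})+F(S\cup\{i,j\})=0 .
\end{equation}

If $S$ contains a crossing position, all four terms vanish. Otherwise each $k\in S$ has both of its values below $a$ or both above $a+1$. The pairs $\{k,i\}$ and $\{k,j\}$ are then ordered in the same way by $\pi$ and $\rho$, while the pair $\{i,j\}$ is not. Moreover, $\pi(i)+\rho(i)=\pi(j)+\rho(j)=2a+1$ is odd. Hence
$$F(S\cup\{i\})=F(S\cup\{j\})=-\tau F(S),\qquad F(S\cup\{i,j\})=-\tau^2F(S).$$
The left side of (\ref{eq:four}) is $(1-2\tau-\tau^2)F(S)=0$, which proves the claim.

Let $\Omega$ be the unit vector $1\in E^{\otimes\emptyset}$. Bessel's inequality now gives
$$1=\|\Omega\|^2\ge\sum_{(\pi,g)}\frac{\langle\Omega,V(\pi,g)\rangle^2}{\|V(\pi,g)\|^2}=\sum_{(\pi,g)}w(\pi,g).$$
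\qed

\noindent{\bf Proof of Theorem \ref{thm:exact}. }
Choose $\C'\subseteq\C$ with $|\C'|\ge 2^{-|W|}|\C|$ such that, for each $k\in W$, the parity of $\pi(k)$ is the same for all $\pi\in\C'$. The two values in either position of a reversal have different parities. So every reversal $(i,j,a)$ of two members of $\C'$ has $i,j\notin W$. Give all positions in $W$ the label $0$.

In case (a), take $E=\mathbb R$ and give every other position the label $\sqrt\tau$. The reversal provided by (a) satisfies (\ref{eq:sep}).

In case (b), let $E$ have an orthonormal basis $(e_I)$ indexed by the intervals of $[n]$. For $k\notin W$, split $\{\pi(k):\pi\in\C\}$ into maximal intervals of consecutive integers. Each has at most three elements. In the permutation $\pi$, give position $k$ the label $\sqrt\tau\,e_I$, where $I$ is the interval containing $\pi(k)$. Consider any reversal $(i,j,a)$ of two members of $\C'$. The values $a$ and $a+1$ lie in the same interval for position $i$, and likewise for position $j$. The two values of a crossing position $k\notin W$ differ by at least $3$, so they lie in different intervals. Thus (\ref{eq:sep}) holds again.

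In both cases every member of $\C'$ has weight $(1+\tau)^{-(n-|W|)}$. By Lemma \ref{lem:key},
$$|\C|\le 2^{|W|}\,|\C'|\le 2^{|W|}\,2^{(n-|W|)/2}=2^{(n+|W|)/2}.$$
For even $n$, the construction of Section 1 has $2^{n/2}$ members and satisfies (a) and (b) with $W=\emptyset$.
\qed

\section{Arbitrary reversals}

To deal with crossings, we make the labels of a position orthogonal whenever its two values differ by at least $3$. This requires longer labels and so lowers the weights. We compensate by colouring the positions with two colours. Reversals between different colours are excluded by a two--valued version of the alternation argument of \cite{B}, and labels are needed only for the others.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:general}. }
A {\em pattern} is a function $p:[n]\to\{0,1\}$. Call $a\in[n]$ a {\em centre} of $p$ if $a+p(a)$ is odd. If $p(a)=p(a+1)$, exactly one of $a,a+1$ is a centre. If $p(a)\ne p(a+1)$, either both are centres or neither is. Call $p$ {\em admissible} if no two consecutive integers are both centres.

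Let $e_1,\dots,e_n$ be an orthonormal basis of $E$. For a pattern $p$ and $a\in[n]$, put
$$G_p(a)=\begin{cases}
2\tau\, e_a & \hbox{if $a$ is a centre of $p$,}\\[2mm]
\displaystyle\frac12\sum_{b\in[n]:\ |b-a|=1,\ p(b)=p(a)}e_b & \hbox{otherwise,}
\end{cases}$$
and let $w(p)=\prod_a(1+\|G_p(a)\|^2)^{-1}$.

Let $\C$ be a robust family and fix a colouring $c:[n]\to\{0,1\}$ of the positions. Each $\pi\in\C$ has the pattern $p_\pi=c\circ\pi^{-1}$. Label its position $k$ with $G_{p_\pi}(\pi(k))$. Its weight is then $w(p_\pi)$.

We claim that distinct $\pi,\rho\in\C$ with admissible patterns are separated. Let $(i,j,a)$ be a reversal of them. If $c(i)\ne c(j)$, then $p_\pi$ and $p_\rho$ take opposite values at $a$ and at $a+1$, and both patterns change value between $a$ and $a+1$. So $a$ and $a+1$ are both centres in one of the two patterns, contrary to admissibility.

Hence $c(i)=c(j)$, and both patterns take this value at $a$ and $a+1$. The same element $m\in\{a,a+1\}$ is therefore a centre in both. Position $i$ has the value $m$ in one of the two permutations, where its label is $2\tau e_m$. In the other it has the remaining value of $\{a,a+1\}$, and its label has coordinate $1/2$ at $e_m$. These labels have inner product $\tau$, and the same holds for position $j$.

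Finally, $G_p(b)$ is always a combination of basis vectors whose indices are within distance $1$ of $b$. The values of a crossing position differ by at least $3$, so its two labels are orthogonal. This proves the claim.

Apply Lemma \ref{lem:key} to the members of $\C$ with admissible patterns, and sum over all $2^n$ colourings. For fixed $\pi$, every pattern occurs as $p_\pi$ exactly once. We obtain
\begin{equation}\label{eq:count}
|\C|\sum_{p\ {\rm admissible}}w(p)\le 2^n .
\end{equation}

It remains to estimate the sum. Split $[n]$ into consecutive intervals of odd lengths, and let $p$ take the values $1,0,1,0,\dots$ on them in turn. The integer $1$ is not a centre, and by induction no endpoint of any interval is a centre. So $p$ is admissible, and different splittings give different patterns.

An interval of length $1$ contributes the factor $w_0=1$ to $w(p)$. An interval of length $2m+1\ge3$ contains $m$ centres, two endpoints and $m-1$ further integers, whose vectors have squared lengths $4\tau^2$, $1/4$ and $1/2$ respectively. With $u=1+4\tau^2=13-8\sqrt2<1.6863$, it contributes
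$$w_m=\frac{16}{25}\,u^{-m}\Big(\frac23\Big)^{m-1}.$$
Let $A_n$ be the total weight of the patterns obtained in this way, with $A_0=1$. Then $A_n\ge1$, and for $n\ge1$
$$A_n=\sum_{m:\ 2m+1\le n}w_mA_{n-2m-1}.$$

Put $t=0.772$. Then $16t^3/(25u)>0.1746$ and $0.2356<2t^2/(3u)<1$, so
$$\sum_{m\ge0}w_mt^{2m+1}=t+\frac{16t^3/(25u)}{1-2t^2/(3u)}>0.772+\frac{0.1746}{0.7644}>1 .$$
Choose $M$ with $\sum_{m\le M}w_mt^{2m+1}\ge1$, and let $\delta=\min_{0\le n\le 2M}A_nt^n>0$. The recurrence gives $A_nt^n\ge\delta$ for all $n$, by induction. Now (\ref{eq:count}) yields
$$|\C|\le\delta^{-1}(2t)^n=\delta^{-1}\,1.544^n,$$
and $\log1.544<0.627$. The lower bound is the construction of Section 1, due to \cite{CFK}.
\qed

\section{Tournaments}\label{sec:tour}

Let $T$ be a tournament on $[n]$. We write $N(T,n)$ for the largest size of a family of permutations of $[n]$ in which, for every ordered pair $(\pi,\rho)$ of distinct members, $(\pi(i),\rho(i))$ is an arc of $T$ for some $i$. We call such a family a {\em code} for $T$.

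Let $C_t$ be the $t$-th lexicographic power of the cyclic triangle. Its vertices are the elements of $\mathbb Z_3^t$, and $(x,y)$ is an arc if $y_s=x_s+1$ in the first coordinate $s$ where $x$ and $y$ differ. It was suggested in \cite{CFK} that $C_t$ minimizes $N(T,n)$ when $n=3^t$.

A tournament is {\em self--converse} if some permutation of its vertices reverses every arc. This class contains $C_t$, and indeed every Cayley tournament of an abelian group, by the map $x\mapsto-x$.

\begin{thm}\label{thm:tour}
\begin{itemize}
\item[(i)] For $n=3^t$ we have $2^{(t-5/2)n}\le N(C_t,n)\le 2^{tn}$.
\item[(ii)] For every $n$,
$$\sqrt{(n-1)!}\ \le\ \min_T N(T,n)\ \le\ (3\sqrt n)^n,$$
where $T$ ranges over the self--converse tournaments on $[n]$.
\end{itemize}
Consequently $C_t$ is not a minimizer for any $t\ge20$. As $t\to\infty$, it exceeds the minimum over all tournaments by a factor of at least $n^{(\log_32-1/2-o(1))n}$.
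\end{thm}

Both upper bounds rest on the directed form \cite{Ca,Bl} of Haemers' rank argument \cite{Ha}.

\begin{lem}\label{lem:rank}
Let $M$ be an $n\times n$ matrix of rank $r$ over a field. If $M_{aa}\ne0$ for all $a$, and $M_{ab}=0$ for all arcs $(a,b)$ of $T$, then $N(T,n)\le r^n$.
\end{lem}

\proof
The matrix with entries $\prod_iM_{\pi(i),\rho(i)}$, where $\pi$ and $\rho$ range over a code, is diagonal and nonsingular. It is a submatrix of $M^{\otimes n}$, whose rank is $r^n$.
\qed

The matrices in the next proposition are those of \cite[Section 4]{FHLT}. We include a short proof in the form we need.

\begin{prop}\label{prop:upper}
For every $n$ there is a self--converse tournament $T$ on $n$ vertices with $N(T,n)\le(3\sqrt n)^n$.
\end{prop}

\proof
Choose a power $q$ of $2$ with $\sqrt n\le q<2\sqrt n$, and put $v=q^2+q+1$. Each $k$ with $1\le k<v$ can be written uniquely as
$$k=(q+1)j+i,\qquad 0\le j\le q-1,\quad 1\le i\le q+1 .$$
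Let $Z$ be the set of those $k$ for which $i+j\le q$. The parameters of $v-k$ are $j'=q-1-j$ and $i'=q+2-i$, and $i'+j'=2q+1-(i+j)$. So exactly one of $k$ and $v-k$ lies in $Z$.

Define a tournament $T$ on $\{0,\dots,n-1\}$ by making $(a,b)$ an arc when the residue of $b-a$ modulo $v$ lies in $Z$. The map $a\mapsto n-1-a$ reverses every arc.

Consider the algebra $A=\mathbb F_2[X]/(X^{q+1}+X+1)$, of dimension $q+1$. In it $X$ is invertible and $X^q=1+X^{-1}$. Taking $q$-th powers gives $X^{q^2}=1+X^{-q}$. Hence $X^{q^2+q}=X^q+1=X^{-1}$, that is, $X^v=1$.

For an element of $A$, let $\lambda$ denote the constant term of its representative of degree at most $q$. If $k=(q+1)j+i\in Z$, then $X^k=(1+X)^jX^i$, and the right side has degree at most $q$ and no constant term. Thus $\lambda(X^k)=0$.

The matrix $M_{ab}=\lambda(X^{-a}X^b)$ therefore has ones on the diagonal and zeros on the arcs of $T$. Its rank is at most $\dim A=q+1\le3\sqrt n$. Apply Lemma \ref{lem:rank}.
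\qed

The lower bound in (ii) pairs every coordinate with a reversed copy of itself, an idea that appears in Alon's work on Sperner capacity \cite{Al}.

\begin{prop}\label{prop:lower}
Every self--converse tournament $T$ on $[n]$ has $N(T,n)\ge\sqrt{(n-1)!}$.
\end{prop}

\proof
Let $\varphi$ reverse every arc. Then $\varphi^2$ is an automorphism. Its order $d$ is odd, since a tournament has no automorphism of order $2$. So $\psi=\varphi^d$ reverses every arc and satisfies $\psi^2={\rm id}$. It cannot fix two vertices, and hence it has $m=\lfloor n/2\rfloor$ cycles of length $2$.

There are $2^mm!$ permutations commuting with $\psi$. Let $\pi$ and $\rho$ be two of them, with $\pi(i)\ne\rho(i)$. In position $\psi(i)$ their values are $\psi(\pi(i))$ and $\psi(\rho(i))$. So one of the positions $i,\psi(i)$ carries an arc from the value of $\pi$ to that of $\rho$, and the other carries an arc in the opposite direction. These permutations form a code, and $(2^mm!)^2\ge(2m)!\ge(n-1)!$.
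\qed

\noindent{\bf Proof of Theorem \ref{thm:tour}. }
Part (ii) is Propositions \ref{prop:upper} and \ref{prop:lower}.

For the upper bound in (i), note that the real matrix
$$\begin{pmatrix}1&0&1\\-1&1&0\\0&1&1\end{pmatrix}$$
has rank $2$ and vanishes on the arcs of the cyclic triangle. Its $t$-th Kronecker power has rank $2^t$, has ones on the diagonal, and vanishes on the arcs of $C_t$. Lemma \ref{lem:rank} applies.

For the lower bound, write $N_t=N(C_t,3^t)$, so that $N_0=1$, and let $m=3^{t-1}$. The first coordinate splits the vertices of $C_t$ into classes $V_j$, $j\in\mathbb Z_3$. Each induces $C_{t-1}$, and all arcs between $V_j$ and $V_{j+1}$ point towards $V_{j+1}$. Split the positions into blocks $B_j$, $j\in\mathbb Z_3$, of size $m$.

In each $B_j$, assign $(m+1)/2$ positions to $V_j$ and the other $(m-1)/2$ to $V_{j+1}$. Each class receives $m$ positions in all. For every such assignment, fill the positions of each class with a member of a fixed optimal code for $C_{t-1}$, in all $N_{t-1}^3$ ways.

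Two distinct permutations from the same assignment have arcs in both directions within some class. Two different assignments differ in some block $B_j$. There they use $V_j$ equally often, so one position shows the classes $(V_j,V_{j+1})$ and another shows $(V_{j+1},V_j)$. We have therefore constructed a code, and
$$N_t\ge\binom{m}{(m-1)/2}^3N_{t-1}^3\ge\Big(\frac{2^m}{m+1}\Big)^3N_{t-1}^3 .$$
Taking logarithms, dividing by $3^t$ and iterating, we get
$$\frac{\log N_t}{3^t}\ \ge\ t-\sum_{s\ge0}\frac{\log(3^s+1)}{3^s}\ \ge\ t-1-\sum_{s\ge1}\frac{2s}{3^s}\ =\ t-\frac52 .$$
This proves (i).

Finally, $2^{t-5/2}>3\cdot3^{t/2}$ for all $t\ge20$, and $2^t=n^{\log_32}$. The last two assertions follow.
\qed

\noindent{\bf Remark}
\medskip

Two questions are left open. We have not proved that $RR(L)=1/2$. By Theorem \ref{thm:exact}, a family of rate at least $1/2+\varepsilon$ must have at least $2\varepsilon n$ positions that each take four consecutive values, and no set of fewer than $2\varepsilon n$ positions can account for its crossings in the sense of (a). We also do not know whether a tournament that is not self--converse can bring the exponent in Theorem \ref{thm:tour}(ii) below $1/2$.

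\end{document}
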